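# PARTIAL SMOOTHNESS, APPROXIMATION, AND SPURIOUS CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a partly smooth, prox-regular, subdifferentially continuous function near a nondegenerate critical point with nonsingular covariant Hessian. We replace a smooth term by finite maxima of smooth functions whose active gradients and Hessians converge, as in cutting-plane models and many sample averages. We then count critical points after a small random tilt that dominates the gradient error. Assuming that active manifolds exist for almost all tilts, as they do for semi-algebraic data, we bound the limiting mean count from both sides in terms of one polynomial. Both bounds are best possible, and neither depends on the number of pieces. We also determine exactly when the mean number of local minimizers tends to zero.

**Key words:** partial smoothness, generalized Hessian, tilt stability, active manifold, cutting planes, sample average, spurious minimizer, laminate

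## 1 Introduction

Near a nondegenerate critical point, a partly smooth function [11] behaves like a smooth function on a manifold. Lewis and Zhang [13] made this precise to second order. Under prox-regularity and subdifferential continuity, the generalized Hessian is the covariant Hessian along the active manifold plus the normal space. Tilt stability [17] then amounts to positive definiteness of the covariant Hessian. When that Hessian is nonsingular, a small smooth perturbation merely moves the critical point.

Many perturbations are not smooth. A cutting-plane model replaces a smooth term by a polyhedral one, and a sample average may replace a smooth expectation by a function with many kinks. Subgradients converge [4], but part of the curvature is now stored in the kinks, where covariant Hessians do not see it. We ask how many critical points replace the original one, and how far the answer depends on the method of approximation.

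For smooth sample averages, nondegenerate critical points persist one for one [14]. For nonsmooth ones, there are conditions under which the population active manifold is identified [21], and the limit law of the active observations is known for quantile regression [10]. The closest work is by Wang, Díaz, and Jiang [22]. They show that robust phase retrieval in dimension at least four develops sharp local minimizers near a sphere of population saddles, and they ask for general conditions under which a landscape survives sampling.

We work near a nondegenerate critical point with nonsingular covariant Hessian $H$. Under the convergence and genericity assumptions of Section 3, an approximation splits this Hessian as $H=A+B$, where $A$ is carried by the smooth pieces and $B\succeq0$ by the kinks. Write

$$\chi(t)=\frac{\det(B+tA)}{|\det H|}=\sum_j c_jt^j=\prod_i(b_i+a_it).$$

We count critical points after a random tilt that tends to zero more slowly than the gradient error. Our first main result places every limit point of the mean count in the interval

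$$\Big[\ \sum_j|c_j|,\ \ \prod_i(|b_i|+|a_i|)\ \Big].$$

A companion result shows that the mean number of local minimizers tends to zero if and only if $H$ fails to be positive definite on $\ker B$. In particular, if $B\succ0$, every such approximation creates sharp local minimizers, even at a saddle, and their mean number tends to $\det B/|\det H|$. Our second main result is that, for every pair $(A,B)$, both endpoints of the interval are attained by polyhedral approximations of a quadratic.

The determinant identity behind the bounds is a form of the classical continuity of curvature and Hessian measures [1, 8, 9]. That identity controls only a signed count. Our contribution is the optimal range of the unsigned count and the criterion for local minimizers. These results do not contain those of [22], which concern nonisolated saddles, use no tilt, and include probability bounds. We determine the optimal lower bound for local minimizers only in certain cases (Proposition 6.5).

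## 2 Generalized Hessians of max functions

Our terminology follows [13, 19]. For a subspace $S\subset\mathbb R^k$ and a symmetric matrix $Z$, we write $\Pi_S$ for the orthogonal projection onto $S$ and $Z_S=\Pi_SZ|_S$ for the compression of $Z$. The operator on the zero subspace is positive definite and has determinant 1. The *index* of a symmetric operator is its number of negative eigenvalues.

Recall that $f$ is *$C^2$-partly smooth* at $x$ relative to a $C^2$ manifold $\mathcal M$ if the following hold: $f|_{\mathcal M}$ is $C^2$; $f$ is regular and has a subgradient at nearby points of $\mathcal M$; $\partial f$ is continuous at $x$ relative to $\mathcal M$; and the affine span of $\partial f(x)$ is a translate of $N_{\mathcal M}(x)$. We use this notion only through the following property.

**Definition 2.1.** A $C^2$ manifold $\mathcal M$ around $x$ is an *active manifold* for $f$ at $(x,v)\in\operatorname{gph}\partial f$ if $f|_{\mathcal M}$ is $C^2$ and $\operatorname{gph}\partial f=\operatorname{gph}\partial(f+\delta_{\mathcal M})$ around $(x,v)$.

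**Theorem 2.2** (Active manifolds and Hessians)**.**

(a) Suppose $f$ is $C^2$-partly smooth at $x$ relative to $\mathcal M$, and prox-regular and subdifferentially continuous at $x$ for $v\in\operatorname{ri}\partial f(x)$. Then $\mathcal M$ is an active manifold at $(x,v)$.

(b) Suppose $\mathcal M$ is an active manifold at $(x,v)$, and let $C$ be the covariant Hessian of $f-\langle v,\cdot\rangle$ at $x$. Then $\operatorname{gph}\partial f$ is a $C^1$ manifold around $(x,v)$. Its tangent space and the graph of the generalized Hessian $\partial^2f(x|v)$ both equal
$$\{(s,Cs+y): s\in T_{\mathcal M}(x),\ y\in N_{\mathcal M}(x)\}.$$

(c) If, in (b), $f$ is also prox-regular and subdifferentially continuous at $x$ for $v$, then $x$ is a tilt stable local minimizer of $f-\langle v,\cdot\rangle$ exactly when $C\succ0$.

*Proof.* See [13, Cor. 5.2] for (a), [13, Thms. 2.8 and 2.12] for (b), and [17, Thm. 1.3] for (c). □

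**Definition 2.3.** A *max function* on a compact set is the maximum of finitely many functions, called *pieces*, that are $C^2$ around the set. A piece is *active* wherever it attains the maximum.

The subdifferential of a max function is the convex hull of the active gradients.

**Lemma 2.4** (Hessians almost everywhere)**.** Let $\Omega\subset\mathbb R^k$ be bounded, open and convex, let $A$ be symmetric, and let $0\le\epsilon\le\frac12$. Suppose $F$ is a max function on $\overline\Omega$ with $\|\nabla^2\Phi(u)-A\|\le\epsilon$ whenever the piece $\Phi$ is active at $u$. Define

$$E(u)=F(u)+\tfrac12\langle(I-A)u,u\rangle,\qquad U(z)=\operatorname*{argmin}_{u\in\overline\Omega}\{E(u)-\langle z,u\rangle\},$$

and put $W(z)=z-(I-A)U(z)$ and $O=U^{-1}(\Omega)$.

(a) The function $E$ is strongly convex with modulus $1-\epsilon$, the map $U$ is 2-Lipschitz, and $(U,W)$ maps $O$ bijectively onto $\operatorname{gph}\partial F\cap(\Omega\times\mathbb R^k)$.

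(b) For almost every $z\in O$, the derivative $X=\nabla U(z)$ exists and is symmetric. With $S=\operatorname{range}X$ and $C=X_S^{-1}-I+A_S$, we have
$$\|X-\Pi_S\|\le2\epsilon,\qquad \|C-A_S\|\le\epsilon,\qquad \det\nabla W(z)=\det C\,\det X_S.$$

(c) If, for such a point $z$, the function $F$ has an active manifold at $(U(z),W(z))$, then $S$ is its tangent space and $C$ is the corresponding covariant Hessian.

*Proof.* Comparison with an active piece gives
$$E(u+d)+E(u-d)-2E(u)\ge(1-\epsilon)|d|^2+o(|d|^2).$$
Schwarz's second-difference test, applied along lines, gives strong convexity. Thus $U$ is the Lipschitz gradient of $(E+\delta_{\overline\Omega})^*$, and (a) follows.

Partition $O$ into finitely many measurable sets according to which pieces are active at $U(z)$. Almost every $z$ is a density point of its own set at which $U$ has a symmetric derivative. Fix such a point, take $z'$ in the same set, and put $u=U(z)$, $u'=U(z')$ and $d=u'-u$.

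Write $z=\sum\lambda_i\nabla E_i(u)$ as a convex combination of gradients of active pieces of $E$. These pieces are also active at $u'$, so
$$E(u')-E(u)=\langle z,d\rangle+\tfrac12\sum\lambda_i\langle\nabla^2E_i(u)d,d\rangle+o(|d|^2).$$
Adding the corresponding equation with $z$ and $z'$ exchanged gives
$$\big|\langle z'-z,d\rangle-|d|^2\big|\le\epsilon|d|^2+o(|d|^2).$$
By density, $z'$ can approach $z$ in any limiting direction $\xi$. Hence $\big|\langle\xi,X\xi\rangle-|X\xi|^2\big|\le\epsilon|X\xi|^2$. Every nonzero eigenvalue $\lambda$ of $X$ therefore satisfies $|\lambda^{-1}-1|\le\epsilon$, which proves both estimates in (b).

Relative to $S\oplus S^\perp$, we have
$$\nabla W(z)=I-X+AX=\begin{pmatrix}CX_S&0\\ *&I\end{pmatrix}.$$
This gives the determinant. It also shows that the range of $\nabla(U,W)(z)$ is the $k$-dimensional space $\{(s,Cs+y):s\in S,\ y\in S^\perp\}$. In the situation of (c), this range lies in the $k$-dimensional tangent space described in Theorem 2.2(b), so the two coincide. □

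By the area formula [7], for almost every $w$ the set $O\cap W^{-1}(w)$ is finite and consists of points as in (b) with $C$ nonsingular. We call $\dim S$ and the index of $C$ the *dimension* and *index* of the corresponding critical point of $F-\langle w,\cdot\rangle$.

Following Šverák [20], put $\Delta_i(C)=|\det C|$ if $C$ has index $i$, and $\Delta_i(C)=0$ otherwise. This function is continuous. Let $\mathcal G$ be the compact space of all subspaces of $\mathbb R^k$.

**Proposition 2.5** (Face measures)**.** Let $A$ and $H$ be symmetric, with $H$ nonsingular. Suppose $F_m$ are max functions on $\overline\Omega$ such that
$$\nabla\Phi(u)-Hu\to0\quad\text{and}\quad\nabla^2\Phi(u)\to A$$
uniformly over points $u$ and pieces $\Phi$ of $F_m$ active at $u$. Then $B=H-A\succeq0$.

Let $\psi\ge0$ be continuous with compact support in $H\Omega$. Using the notation of Lemma 2.4, define measures $\theta_m$ on $\mathcal G$ by
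$$\int\eta\,d\theta_m=\int_{O_m}\eta(S_m(z))\,\psi(W_m(z))\,dz.$$
Then, for every symmetric matrix $Z$,
$$\int\det Z_S\,d\theta_m(S)\to\frac{\det(B+Z)}{|\det H|}\int\psi.\tag{1}$$
If $n_m^{ij}(w)$ counts the critical points of $F_m-\langle w,\cdot\rangle$ in $\Omega$ with index $i$ and dimension $j$, then
$$\int\psi\,n_m^{ij}\,dw=\int_{\dim S=j}\Delta_i(A_S)\,d\theta_m(S)+o(1).\tag{2}$$

*Proof.* Up to constants, $E_m$ converges uniformly to $\frac12\langle(I+B)u,u\rangle$. Lemma 2.4(a) applies with $\epsilon\to0$, so $B\succeq0$.

The sets $O_m$ are uniformly bounded. Choose an open set $D$ containing $(I+B)H^{-1}\operatorname{supp}\psi$, with closure in $(I+B)\Omega$. By strong convexity,
$$U_m(z)\to(I+B)^{-1}z,\qquad W_m(z)\to H(I+B)^{-1}z$$
uniformly on $D$. For large $m$ we have $D\subset O_m$, and the gradient assumption shows that $\psi\circ W_m$ vanishes on $O_m\setminus D$.

If uniformly Lipschitz maps converge uniformly, their Jacobian determinants converge weak-star in $L^\infty$ [2, Thm. 8.20]. Apply this to $z\mapsto z+(Z-I)U_m(z)$. By Lemma 2.4(b), its Jacobian determinant is
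$$\det(I-\Pi_S+Z\Pi_S)+o(1)=\det Z_S+o(1),\qquad S=S_m(z),$$
uniformly in $z$. The limiting map has determinant $\det(B+Z)/\det(I+B)$. Multiplying by $\psi\circ W_m$, integrating, and substituting $w=H(I+B)^{-1}z$ gives (1).

By the area formula, the left side of (2) is the integral of $\psi(W_m)\,\Delta_i(C)\det X_S$ over the set where $\dim S=j$. Lemma 2.4(b) and the continuity of $\Delta_i$ now give (2). □

## 3 Definitions and assumptions

From now on, $f:\mathbb R^n\to\overline{\mathbb R}$ is lower semicontinuous and $C^2$-partly smooth at $\bar x$ relative to a manifold $\mathcal M$ of dimension $k\ge1$. It is prox-regular and subdifferentially continuous at $\bar x$ for $0\in\operatorname{ri}\partial f(\bar x)$. The covariant Hessian $H=\nabla^2_{\mathcal M}f(\bar x)$ is nonsingular on $T=T_{\mathcal M}(\bar x)$.

We fix an open ball $V$ centered at $\bar x$. Its radius $\delta$ is sufficiently small, depending only on $f$, as specified in Section 4.

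**Definition 3.1.** Let $g$ be $C^2$ around $\overline V$, let $g_m$ be max functions on $\overline V$, and put $f_m=f-g+g_m$. We call $(g_m)$ an *approximation scheme* if the following properties hold.

1. **(gradient convergence)** The errors
$$e_m=\sup\{|\nabla\varphi(x)-\nabla g(x)|: x\in\overline V,\ \varphi\text{ a piece of }g_m\text{ active at }x\}$$
tend to zero.
2. **(Hessian convergence)** There is a matrix $Q$ such that $\nabla^2\varphi_m(x_m)\to Q$ whenever $x_m\to\bar x$ and $\varphi_m$ is a piece of $g_m$ active at $x_m$.
3. **(generic activity)** For all large $m$ and almost every $v$ with $|v|<\delta/2$, the function $f_m$ has an active manifold at $(x,v)$ whenever $x\in V$ and $v\in\partial f_m(x)$.

We associate with the scheme the following operators on $T$:
$$B=(\nabla^2g(\bar x)-Q)_T,\qquad A=H-B.$$

Given property 1, property 3 is automatic if each $f_m$ is semi-algebraic. Indeed, for almost every tilt, each critical point then has a $C^2$ identifiable manifold [6]. Such a manifold is active when the subgradient is regular and the function is subdifferentially continuous there [12, Thm. 5.5]. Lemma 4.1 verifies these two conditions.

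**Definition 3.2.** Fix a continuous, compactly supported probability density $\psi$ on $\mathbb R^n$ and numbers $\rho_m>0$ with
$$\rho_m\to0,\qquad e_m/\rho_m\to0.$$
Let $v_m$ be a random vector such that $v_m/\rho_m$ has density $\psi$. We write $\operatorname{Crit}_m$ and $\operatorname{Min}_m$ for the mean numbers of critical points and local minimizers of $f_m-\langle v_m,\cdot\rangle$ in $V$. We write $\operatorname{Crit}_m^{ij}$ for the mean number of critical points whose covariant Hessian has index $i$ and whose active manifold has dimension $j$.

**Example 3.3** (Cutting planes)**.** Let $g$ be convex, and let $g_m$ be convex polyhedral functions converging pointwise to $g$ around $\overline V$. Their subgradients converge uniformly to $\nabla g$ on $\overline V$ [18, Thm. 24.5]. Thus properties 1 and 2 hold, with $Q=0$.

**Example 3.4** (Sample averages)**.** For independent, identically distributed $\xi_i$, let
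$$g_m(x)=\frac1m\sum_{i=1}^m\max_{l\le L}\varphi_l(x,\xi_i),\qquad g=\mathbb E\,g_1.$$
Suppose the functions $\varphi_l(\cdot,\xi)$ have integrable $C^2$ norms around $\overline V$ and $g$ is $C^2$. Suppose also that, for each $x$, the maximum is almost surely attained by a single index $l(x,\xi)$. Then properties 1 and 2 hold almost surely, with
$$Q=\mathbb E\,\nabla^2\varphi_{l(\bar x,\xi)}(\bar x,\xi).$$

To see this, fix $x$. Let $\omega_s(\xi)$ be the largest deviation of an active gradient or Hessian, within distance $s$ of $x$, from the one at $x$. Dominated convergence gives $\mathbb E\,\omega_s\to0$ as $s\downarrow0$, and also $\nabla g(x)=\mathbb E\,\nabla\varphi_{l(x,\xi)}(x,\xi)$. Active pieces of $g_m$ are averages of active pieces of its summands. The strong law of large numbers therefore gives property 2 at $\bar x$ and, after covering $\overline V$ by finitely many small balls, property 1.

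In this example, means are taken over the tilt with the sample held fixed.

## 4 Reduction to the active manifold

Let $h$ be a $C^2$ function agreeing with $f$ on $\mathcal M$. By Theorem 2.2(a), for small $\delta$, $x\in V$ and $|y|<\delta$,
$$y\in\partial f(x)\iff x\in\mathcal M\ \text{ and }\ y\in\nabla h(x)+N_{\mathcal M}(x).\tag{3}$$
Since $f|_{\mathcal M}$ is continuous, we can also arrange that the prox-regularity inequality holds on $V$, with one constant, for all these pairs $(x,y)$.

**Lemma 4.1** (Identification)**.** Put $r_m=g_m-g$. If $e_m<\delta/2$, $|v|<\delta/2$ and $x\in V$, then
$$v\in\partial f_m(x)\iff x\in\mathcal M\ \text{ and }\ v\in\nabla h(x)+\partial r_m(x)+N_{\mathcal M}(x).$$
In that case $f_m$ is prox-regular and subdifferentially continuous at $x$ for $v$.

*Proof.* The function $r_m$ is a max function whose subgradients have norm at most $e_m$. The inclusion $\partial f_m\subset\partial f+\partial r_m$ [19, Ex. 10.10] and (3) give the forward implication.

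Conversely, a vector $v$ as on the right is the sum of a subgradient covered by (3) and a subgradient of $r_m$. Adding the corresponding quadratic minorants shows that $v$ is a proximal subgradient of $f_m$, with a constant independent of $(x,v)$. This also proves prox-regularity. Subdifferential continuity follows from the continuity of $f_m|_{\mathcal M}$. □

**Proposition 4.2** (Mean counts)**.** For every approximation scheme, $B\succeq0$, and there are measures $\theta_m$ on the subspaces of $T$ such that
$$\int\det Z_S\,d\theta_m\to\frac{\det(B+Z)}{|\det H|}\quad\text{for all symmetric }Z,$$
$$\operatorname{Crit}_m^{ij}=\int_{\dim S=j}\Delta_i(A_S)\,d\theta_m+o(1).$$
For large $m$, almost surely, the local minimizers counted by $\operatorname{Min}_m$ are exactly the critical points of index zero, and all of them are tilt stable.

*Proof.* Take $\bar x=0$ and identify $T$ with $\mathbb R^k$. Locally, $\mathcal M$ is parametrized by $G(u)=(u,\gamma(u))$, where $\gamma$ is $C^2$, $\gamma(0)=0$ and $\nabla\gamma(0)=0$. The function $h\circ G$ has zero gradient and Hessian $H$ at 0. For small $\delta$ there is therefore a constant $c>0$ with $|\nabla(h\circ G)(u)|\ge c|u|$ whenever $G(u)\in V$.

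Write $\rho=\rho_m$ and $v=\rho(w,w')\in T\times T^\perp$, with $(w,w')\in\operatorname{supp}\psi$. For fixed $w'$, define
$$F_m(u)=\rho^{-2}(h+r_m)(G(\rho u))-\rho^{-1}\langle w',\gamma(\rho u)\rangle.$$
Lemma 4.1 shows that the critical points of $f_m-\langle v,\cdot\rangle$ in $V$ are the points $G(\rho u)\in V$ with $w\in\partial F_m(u)$. At such a point, $c\rho|u|=O(e_m+\rho)$. Hence $u$ lies in a fixed ball $\Omega$, which we enlarge so that $H\Omega$ contains all the vectors $w$ under consideration.

Let $\Phi$ be the piece of $F_m$ corresponding to an active piece $\varphi$ of $g_m$. Uniformly for $u\in\overline\Omega$ and bounded $w'$,
$$\nabla\Phi(u)=\rho^{-1}\nabla(h\circ G)(\rho u)+O(e_m/\rho)+O(\rho)\to Hu,$$
$$\nabla^2\Phi(u)=\nabla^2(h\circ G)(\rho u)+\nabla^2\big((\varphi-g)\circ G\big)(\rho u)+O(\rho)\to H-B.$$
Thus Proposition 2.5 applies with the weight $\psi(\cdot,w')$.

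We next check that the two notions of dimension and index agree. An active manifold $\mathcal N$ for $f_m$ at $(G(\rho u),v)$ lies locally in $\mathcal M$, by Lemma 4.1. Let $\mathcal N'$ be its preimage under $u\mapsto G(\rho u)$. For $(u_1,w_1)$ near $(u,w)$, the same lemma shows that $w_1\in\partial F_m(u_1)$ exactly when $u_1\in\mathcal N'$ is critical for the restriction of $F_m-\langle w_1,\cdot\rangle$ to $\mathcal N'$. So $\mathcal N'$ is an active manifold for $F_m$. Hessians at critical points transform by congruence, and the agreement follows from Lemma 2.4(c).

In particular, the covariant Hessians are almost surely nonsingular. A negative eigenvalue excludes local minimality, while positive definiteness gives tilt stability by Theorem 2.2(c).

Finally, integrate the measures and equations (1) and (2) over $w'$. The map $(z,w')\mapsto(W_m(z),w')$ is Lipschitz by strong convexity, so the quantities involved are measurable. They are uniformly bounded, because the sets $O_m$ and the derivatives $\nabla W_m$ are. Dominated convergence completes the proof. □

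## 5 Counting critical points

Define
$$\chi(t)=\frac{\det(B+tA)}{|\det(A+B)|}=\sum_{j=0}^kc_jt^j,$$
so that $|\chi(1)|=1$. We write $a^\pm=\max\{\pm a,0\}$.

**Lemma 5.1** (Factorization)**.** Let $A$ and $B$ be symmetric, with $B\succeq0$ and $A+B$ nonsingular. Then $\chi(t)=\prod_{i=1}^k(b_i+a_it)$ for real numbers $a_i,b_i$. The quantity
$$\chi^\sharp=\prod_i(|b_i|+|a_i|)$$
is independent of the factorization and continuous in $B$.

If $A$ is positive definite on $\ker B$, we can choose the factors so that
$$B=L^T\operatorname{diag}(b)L,\qquad A=L^T\operatorname{diag}(a)L\tag{4}$$
for an invertible $L$, with $b_i\ge0$, and with $a_i>0$ whenever $b_i=0$.

*Proof.* If $A$ is positive definite on $\ker B$, then $B+sA\succ0$ for small $s>0$. Diagonalizing this matrix and $A$ simultaneously by congruence gives (4), and we rescale so that $(\det L)^2=|\det(A+B)|$. This covers all positive definite $B$.

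Now suppose $B_l\to B$ and the corresponding polynomials factor as $\lambda_l\prod_i(b_{il}+a_{il}t)$, with $|b_{il}|+|a_{il}|=1$. Along a subsequence the factors converge. Their limiting product is nonzero, so $\lambda_l$ also converges. Taking $B_l\succ0$ gives a factorization of $\chi$. Unique factorization of polynomials shows that $\chi^\sharp$ is well defined, and the same limiting argument proves continuity. □

We can now prove the first main result.

**Theorem 5.2** (Number of critical points)**.** Under the assumptions of Section 3, every approximation scheme satisfies
$$\sum_i(-1)^i\operatorname{Crit}_m^{ij}\to c_j\qquad(j=0,\dots,k)$$
and
$$\sum_j|c_j|\ \le\ \liminf_m\operatorname{Crit}_m\ \le\ \limsup_m\operatorname{Crit}_m\ \le\ \chi^\sharp.\tag{5}$$

*Proof.* The measures in Proposition 4.2 have bounded mass, as we see by taking $Z=I$. It is therefore enough to consider a subsequence along which they converge weakly to a measure $\theta$. Then
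$$\int\det Z_S\,d\theta=\frac{\det(B+Z)}{|\det H|}\quad\text{for all symmetric }Z,\tag{6}$$
and $\operatorname{Crit}_m\to\int|\det A_S|\,d\theta$.

Taking $Z=tA$ and comparing coefficients gives
$$\int_{\dim S=j}\det A_S\,d\theta=c_j.\tag{7}$$
This proves the first assertion and the lower bound.

For the upper bound, fix a small $\eta>0$ and write $B+\eta I=L^TL$ and $A=L^T\operatorname{diag}(\alpha)L$. The matrix $Z=L^T\operatorname{diag}(|\alpha_i|)L$ satisfies $-Z\preceq A\preceq Z$. These inequalities pass to compressions, so $|\det A_S|\le\det Z_S$ for every $S$. By (6),
$$\int|\det A_S|\,d\theta\le\frac{\det(B+\eta I+Z)}{|\det H|}=\frac{(\det L)^2\prod_i(1+|\alpha_i|)}{|\det H|}.$$
By Lemma 5.1, the right side tends to $\chi^\sharp$ as $\eta\downarrow0$. □

**Theorem 5.3** (Number of local minimizers)**.** Under the same assumptions, let $K=\ker B$ and $r=\dim K$.

(a) If $H$ is not positive definite on $K$, then $\operatorname{Min}_m\to0$.

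(b) If $H$ is positive definite on $K$, then the mean number of local minimizers with an $r$-dimensional active manifold tends to $c_r>0$. With the factorization (4),
$$c_r\le\liminf_m\operatorname{Min}_m\le\limsup_m\operatorname{Min}_m\le\prod_i(b_i+a_i^+).\tag{8}$$

*Proof.* Take $\theta$ as before, so that $\operatorname{Min}_m\to\int\Delta_0(A_S)\,d\theta$ along the subsequence. For a unit vector $\xi\in K$, put $Z=I-\xi\xi^T$. Then $\det Z_S=1-|\Pi_S\xi|^2\ge0$, whereas $\det(B+Z)=0$. Applying (6) to a basis of $K$ shows that $S\supset K$ for $\theta$-almost every $S$. Since $A_K=H_K$, this proves (a).

In case (b), the factorization (4) shows that $c_r>0$. The only $r$-dimensional subspace containing $K$ is $K$ itself, so (7) gives the first assertion and the lower bound.

The matrix $Z=L^T\operatorname{diag}(a_i^+)L$ satisfies $Z\succeq A$ and $Z\succeq0$. Hence $\Delta_0(A_S)\le\det Z_S$, and (6) gives the upper bound. □

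When $B\succ0$, case (b) applies with $r=0$ and $c_0=\det B/|\det H|$. A zero-dimensional active manifold means that the tilt is interior to the subdifferential, so the corresponding minimizers are sharp.

## 6 Optimality of the bounds

The upper bounds are attained by placing the kinks along a grid of eigenvectors. The lower bound in (5) needs a different construction, in which $\det A_S$ has the same sign on nearly all faces of a given dimension. We obtain it by choosing the directions of the kinks adaptively, on successively finer scales.

**Definition 6.1.** A *tree* in $\mathbb R^k$ assigns to each binary word $\omega$ of length less than $k$ a unit vector $n_\omega$, orthogonal to the vectors assigned to the proper prefixes of $\omega$. For a word $\omega$ of length at most $k$, put
$$S_\omega=\operatorname{span}\{n_\sigma:\ \sigma1\text{ is a prefix of }\omega\}.$$
The words of length $k$ are the *leaves*.

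The next proof iterates the "differentiator" construction of Davis [3]; see also [16].

**Lemma 6.2** (Balanced trees)**.** Let $A$ be symmetric, and write $\det(I+tA)=\sum_j\binom kjd_jt^j$. There is a tree such that
$$\det A_{S_\omega}=d_{\dim S_\omega}\quad\text{for every word }\omega.$$

*Proof.* The set of trees is compact, so by approximation we can assume that all $d_j$ are nonzero.

At a word $\omega$, let $R$ be the orthogonal complement of the vectors assigned to its proper prefixes. Put $i=\dim S_\omega$ and $r=\dim R$. Let $\hat A$, an operator on $R$, be the Schur complement of $A_{S_\omega}$ in $A_{S_\omega\oplus R}$. We maintain the identities
$$\det A_{S_\omega}=d_i,\qquad d_i\det(I+t\hat A)=\sum_l\binom rl d_{i+l}t^l.\tag{9}$$
They hold at the empty word.

Choose $n=n_\omega$ to be $r^{-1/2}$ times the sum of an orthonormal eigenbasis of $\hat A$, and put $R'=R\cap n^\perp$. Cramer's rule gives
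$$\det(sI+\hat A_{R'})=\det(sI+\hat A)\,\langle n,(sI+\hat A)^{-1}n\rangle=\frac1r\frac d{ds}\det(sI+\hat A).$$
Consequently,
$$d_i\det(I+t\hat A_{R'})=\sum_l\binom{r-1}ld_{i+l}t^l,\tag{10}$$
which is (9) at $\omega0$.

At $\omega1$, we have
$$\det A_{S_{\omega1}}=d_i\langle n,\hat An\rangle=d_i\operatorname{tr}\hat A/r=d_{i+1}.$$
The new Schur complement $\tilde A$ is that of the entry $\langle n,\hat An\rangle$ in $\hat A$. Splitting the corresponding diagonal entry of $I+t\hat A$ gives
$$\det(I+t\hat A)=\det(I+t\hat A_{R'})+t\langle n,\hat An\rangle\det(I+t\tilde A).$$
Subtracting (10) from the second identity in (9) and using Pascal's rule proves (9) at $\omega1$. □

We realize trees by the standard method of lamination (compare [15]), followed by a passage to polyhedral functions.

**Lemma 6.3** (Polyhedral realization)**.** For every tree there are finite convex polyhedral functions $P_l$ on $\mathbb R^k$ with the following properties. The subgradients of $P_l$ at $u$ converge to $u$, uniformly on compact sets. The proximal mappings $U_l=(I+\partial P_l)^{-1}$ satisfy
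$$\eta(\nabla U_l)\to2^{-k}\sum_{\text{leaves }\omega}\eta(\Pi_{S_\omega})\quad\text{weak-star in }L^\infty,$$
for every continuous function $\eta$ on the symmetric matrices.

*Proof.* Fix a small $\epsilon>0$ and put $s=\frac12-2\epsilon$. Given a bounded open set $D$ and a unit vector $n$, there is a function $\phi\in C_c^\infty(D)$ such that:

- $\nabla^2\phi$ is everywhere within $\epsilon$ of the segment $[-s,s]\,nn^T$;
- $\nabla^2\phi=\pm s\,nn^T$ on open sets $D_\pm\subset D$, each of measure at least $(\frac12-\epsilon)|D|$.

Indeed, take $\phi(z)=\lambda^{-2}\zeta(z)\,p(\lambda\langle n,z\rangle)$ with $\lambda$ large. Here $\zeta$ is a cutoff with values in $[0,1]$ that equals 1 on most of $D$. The function $p$ is smooth and periodic, with $|p''|\le s$, and $p''$ takes each of the values $\pm s$ on nearly half a period.

Start with the open unit cube at the empty word. At each word $\omega$, apply this construction to the current set with $n=n_\omega$, and assign $D_-$ to $\omega0$ and $D_+$ to $\omega1$. Let $\phi$ now denote the sum of the resulting functions, extended periodically. The vectors along each branch are orthogonal, so
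$$\epsilon I\preceq\tfrac12I+\nabla^2\phi\preceq(1-\epsilon)I.$$
On the set assigned to a leaf $\omega$, this matrix is within $2\epsilon$ of $\Pi_{S_\omega}$. These sets are disjoint, and each has measure at least $(\frac12-\epsilon)^k$.

For large $\mu$, put $q(z)=\frac14|z|^2+\mu^{-2}\phi(\mu z)$ and $X=\nabla^2q$. As $\mu\to\infty$, the function $\eta(X)$ converges weak-star to its average over a period. As $\epsilon\downarrow0$, that average tends to the value in the statement. Likewise, the average of $\operatorname{tr}(X-X^2)$ is $O(\epsilon)$.

The function $J=q^*-\frac12|\cdot|^2$ is finite, smooth and convex, with proximal mapping $\nabla q$. At $u=\nabla q(z)$ we have
$$\nabla J(u)-u=z-2\nabla q(z)=O(1/\mu),$$
uniformly in $z$.

Let $P$ be the maximum of the tangent planes to $J$ at finitely many points, and let these sets of points increase to a dense set. Then $\partial P\to\nabla J$ and $(I+\partial P)^{-1}\to\nabla q$ locally uniformly. By Lemma 2.4, applied with zero matrix and zero error, the derivative $\Pi$ of $(I+\partial P)^{-1}$ is almost everywhere an orthogonal projection. It converges weak-star to $X$. In the Frobenius norm, therefore,
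$$|\Pi-X|^2=\operatorname{tr}\Pi-2\langle\Pi,X\rangle+|X|^2\to\operatorname{tr}(X-X^2)\quad\text{weak-star}.$$

On any fixed ball, we can thus make $\Pi-X$ arbitrarily small in $L^2$ by choosing first $\epsilon$, then $\mu$, and then $P$. A diagonal sequence has the required properties. □

Here is the second main result.

**Theorem 6.4** (Attainment)**.** Let $A$ and $B$ be symmetric $k\times k$ matrices, with $B\succeq0$ and $H=A+B$ nonsingular. Put
$$f(x)=\tfrac12\langle Hx,x\rangle,\qquad g(x)=\tfrac12\langle Bx,x\rangle,$$
and fix a density $\psi$ and scales $\rho_m\to0$. For each of the two bounds in (5), there is a scheme of convex polyhedral functions, with $e_m=o(\rho_m)$, for which $\operatorname{Crit}_m$ converges to that bound. If $H$ is positive definite on $\ker B$, the same holds for $\operatorname{Min}_m$ and the upper bound in (8).

*Proof.* First suppose $B\succ0$. A linear change of variables, which leaves $\chi$ unchanged, makes $B=I$. Given a tree, take $P_l$ from Lemma 6.3 and apply Proposition 2.5 to
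$$F_l(u)=\tfrac12\langle Au,u\rangle+P_l(u)$$
on any sufficiently large $\Omega$. Since $W_l(z)\to Hz/2$, the face measures converge to
$$\frac1{|\det H|}\sum_{\text{leaves }\omega}\big(\text{unit mass at }S_\omega\big).$$
By (2), the mean number of critical points tends to $\sum_\omega|\det A_{S_\omega}|/|\det H|$. The mean number of index zero tends to $\sum_\omega\Delta_0(A_{S_\omega})/|\det H|$.

There are $\binom kj$ leaves with $\dim S_\omega=j$. For a balanced tree, the first limit is therefore $\sum_j|c_j|$. For the tree that follows a fixed orthonormal eigenbasis of $A$, the spaces $S_\omega$ are the coordinate subspaces. The two limits are then $\chi^\sharp$ and $\prod_i(b_i+a_i^+)$.

Now let $B\succeq0$ be arbitrary, and take $V$ to be the unit ball. Choose $B_m\succ0$ with $\|B_m-B\|\le\rho_m^2$. For the bound in (8), do so by increasing the numbers $b_i$ in (4). The bound in question for $(A,B_m)$ then converges to the bound for $(A,B)$, by Lemma 5.1 in the case of $\chi^\sharp$ and directly in the other cases.

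For each large $m$, apply the first part to $(A,B_m)$ on $V/\rho_m$. We obtain a polyhedral function $P$ whose subgradients are within $1/m$ of $B_mu$ on the closure of that set, and whose mean count is within $1/m$ of the bound. Put $g_m(x)=\rho_m^2P(x/\rho_m)$. Rescaling preserves the count, and $e_m\le\rho_m/m+\rho_m^2$. Property 2 of Definition 3.1 holds with $Q=0$, and property 3 holds by semi-algebraicity. □

Balanced trees also give information about the least possible number of local minimizers.

**Proposition 6.5** (Fewest local minimizers)**.** Suppose $B\succ0$, and let $\ell\le k$ be the largest integer such that $c_0,\dots,c_\ell>0$. In the setting of Theorem 6.4, some polyhedral scheme satisfies
$$\operatorname{Min}_m\to c_0+\dots+c_\ell.$$
If $\ell\le1$, or if $A$ has at most one negative eigenvalue, then no scheme with the same pair $(A,B)$ has a smaller lower limit. One of these two conditions always holds when $k\le3$.

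*Proof.* In a balanced tree, the nested subspaces along a branch have determinants $d_1,d_2,\dots$. By Sylvester's criterion, $A_{S_\omega}\succ0$ exactly when $\dim S_\omega\le\ell$. The previous proof now gives the first assertion.

If $\dim S\le1$, or if $A$ has at most one negative eigenvalue, then $\Delta_0(A_S)\ge\det A_S$. Integrating over $\dim S\le\ell$ and using (7) gives the lower bound.

Finally, if $k\le3$ and $\ell\ge2$, the coefficients of $\chi$ change sign at most once. By Descartes' rule, $\chi$ has at most one positive root, so $A$ has at most one negative eigenvalue. □

We do not know whether this value is optimal in the remaining cases.

## 7 Tilt stability and saddle points

The exact count can depend on the scheme. For example, if $H=I$ and $A=\operatorname{diag}(\frac12,-\frac12)$, the optimal bounds are $\frac32$ and $2$ for critical points, and $\frac54$ and $\frac32$ for local minimizers. However, whether the mean count tends to one depends only on $(A,B)$.

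**Corollary 7.1** (Persistence)**.** Under the assumptions of Section 3, $\operatorname{Crit}_m\to1$ if $\chi$ has no positive root. Otherwise, $\liminf_m\operatorname{Crit}_m>1$.

If $\bar x$ is a tilt stable local minimizer of $f$, the first alternative holds exactly when $A\succeq0$. Moreover, the eigenvalues $\kappa_i$ of $H^{-1}A$ then give the optimal bounds
$$\limsup_m\operatorname{Crit}_m\le\prod_i(1+2\kappa_i^-),\qquad \limsup_m\operatorname{Min}_m\le\prod_i(1+\kappa_i^-).$$

*Proof.* If $\chi$ has no positive root, then $a_ib_i\ge0$ for all $i$, and both bounds in (5) equal $|\chi(1)|=1$. If it has a positive root, its coefficients take both signs, so $\sum_j|c_j|>|\chi(1)|$.

Tilt stability means $H\succ0$, by Theorem 2.2. We can then take $a_i=\kappa_i$ and $b_i=1-\kappa_i\ge0$ in (4). The corresponding factor has a positive root exactly when $\kappa_i<0$. Substitution in (5) and (8) gives the bounds, and Theorem 6.4 gives their optimality. □

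Curvature of the active manifold can produce extra minimizers even when the approximated term is convex.

**Example 7.2** (Cutting planes on the sphere)**.** Let $\mathcal M$ be the unit sphere, let $g$ be convex and $C^2$, and put $f=g+\delta_{\mathcal M}$. Suppose $\nabla g(\bar x)=\mu\bar x$ with $\mu>0$, and suppose no eigenvalue $\beta_i$ of $(\nabla^2g(\bar x))_T$ equals $\mu$.

For any cutting-plane scheme, $f_m$ is semi-algebraic, $B=(\nabla^2g(\bar x))_T$ and $A=-\mu I$. Theorems 5.2 and 5.3 give
$$\operatorname{Crit}_m\to\prod_i\frac{\beta_i+\mu}{|\beta_i-\mu|},\qquad \operatorname{Min}_m\to\prod_i\frac{\beta_i}{|\beta_i-\mu|},$$
however the cuts are placed.

**Example 7.3** (Robust phase retrieval in the plane)**.** Let $\xi$ be standard Gaussian in $\mathbb R^2$, let
$$f(x)=g(x)=\mathbb E\,\big|\langle\xi,x\rangle^2-\xi_1^2\big|,$$
and let $g_m$ be the sample average. By [5] and [22, Prop. 3.1], $f$ has saddles at $(0,\pm\tau)$, where $\tau\approx0.4416$ solves
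$$\arctan\tau+\frac\tau{1+\tau^2}=\frac\pi4.$$
The function is $C^2$ near these points, with
$$H=\beta\operatorname{diag}(-1,1),\qquad\beta=\frac{16\tau}{\pi(1+\tau^2)^2}.$$

Example 3.4 applies, and each $g_m$ is semi-algebraic. With $\sigma=\operatorname{sign}(\tau^2\xi_2^2-\xi_1^2)$, we have $A=Q=2\,\mathbb E[\sigma\xi\xi^T]$. This matrix is diagonal by symmetry, and criticality gives $A_{22}=0$. Since $\sigma$ is independent of $|\xi|$,
$$A_{11}=\operatorname{tr}A=4\,\mathbb E\sigma=4\Big(\frac4\pi\arctan\tau-1\Big)=-\beta(1+\tau^2).$$
Hence $B=\beta\operatorname{diag}(\tau^2,1)$ and $\chi(t)=\tau^2-(1+\tau^2)t$.

The bounds in (5) coincide, as do those in (8). For almost every sample sequence, and for tilts as in Definition 3.2, each saddle therefore satisfies
$$\operatorname{Min}_m\to\tau^2\approx0.195,\qquad \operatorname{Crit}_m\to1+2\tau^2.$$
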